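\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}[mytheo]{Lemma}
\newtheorem{mycoro}[mytheo]{Corollary}
\newtheorem{mypropo}[mytheo]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[mytheo]{Definition}
\newtheorem{myrem}[mytheo]{Remark}
\numberwithin{equation}{section}

\newcommand{\Pp}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Biased discrete random matrices]{A short proof of the singularity
asymptotics for biased discrete random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52}
\keywords{random matrices, singularity, least singular value}

\begin{abstract}
Consider an $n\times n$ matrix whose independent entries equal $b$ with
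probability $1-p$ and are otherwise distributed as $b+\xi$. Here $\xi$ is a
fixed random variable with finitely many values, all nonzero, and
$C\log n/n\le p\le 1/C$ for a large constant $C=C(\xi)$. We give a short,
self-contained proof of Song's theorem that the singularity probability is
asymptotic to the probability of a zero row or column when $b=0$, and of two
equal rows or columns when $b\ne0$. The relative error is at most $e^{-pn/4}$,
uniformly in $b$. For fixed $b$ we also prove the accompanying least singular
value bound, with a factor $1+o(1)$ in front of the singularity probability; we
show that this factor cannot be dropped in general. The proof counts large
Fourier coefficients of the normal vector and uses one volume estimate.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}

A square matrix is singular if it has a zero row or column, or two rows or two
columns that agree up to sign. An old prediction says that for i.i.d.\ discrete
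entries these events carry almost all of the singularity probability. For
entries uniform on two points, Koml\'os \cite{Komlos} showed that this
probability tends to zero. Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved
exponential decay for random signs, and the base was lowered by Tao and Vu
\cite{TV} and by Bourgain, Vu and Wood \cite{BVW}. Rudelson and Vershynin
\cite{RV} developed a geometric method that also controls the least singular
value, and Tikhomirov \cite{Tik} reached the rate $(1/2+o_n(1))^n$ by inversion
of randomness. For a fixed nonconstant distribution with finite support, the
prediction was proved by Jain, Sah and Sawhney \cite{JSS} in the nonuniform
case, and recently by Hu, Song and Wu \cite{HSW} in the uniform case.

Those two results do not cover distributions with an atom whose mass $1-p$
tends to one. For sparse matrices, Basak and Rudelson \cite{BR} bounded the
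least singular value up to an error probability $e^{-cpn}$. Litvak and
Tikhomirov \cite{LT} found the singularity probability $(2+o_n(1))n(1-p)^n$ for
Bernoulli$(p)$ entries with $C\log n/n\le p\le C^{-1}$, and Huang \cite{Huang}
treated $p$ of order $\log n/n$. Song \cite{Song} extended the theorem of
Litvak and Tikhomirov to entries of the form
\begin{equation}\label{eq:eta}
  \eta=\delta\xi+b .
\end{equation}
Here $b\in\R$, the variable $\delta$ is Bernoulli$(p)$, and $\xi$ is
independent of $\delta$ and has support
\begin{equation}\label{eq:xi}
  \{a_1,\dots,a_L\}\subset[-1,1]\setminus\{0\}.
\end{equation}
For $p\le1/2$, excluding the value $0$ is the same as requiring
$p=1-\sup_r\Pp(\eta=r)$. With $\eta'$ an independent copy of $\eta$, put
\[
  P_s:=2n\,\Pp(\eta=0)^n+n(n-1)\,\Pp(\eta'=\eta)^n .
\]
Our aim is a short proof of Song's theorem, in the following form.

\begin{mytheo}\label{Main}
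Let $\xi$ satisfy \eqref{eq:xi}. There are $C_{\ref{Main}}>1$ and
$n_{\ref{Main}}\in\mathbb N$, depending only on the support of $\xi$, with the
following property. Suppose that $n\ge n_{\ref{Main}}$, $b\in\R$ and
\[
  \frac{C_{\ref{Main}}\log n}{n}\le p\le C_{\ref{Main}}^{-1},
\]
and that the entries of the $n\times n$ matrix $M_n$ are independent and
distributed as in \eqref{eq:eta}. Then
\begin{equation}\label{eq:main1}
  \bigl|\Pp(M_n\text{ is singular})-P_s\bigr|\le e^{-pn/4}P_s .
\end{equation}
Further, put $\beta:=1$ if $b=0$ and $\beta:=\min(1,|b|)$ if $b\neq0$. Then for
every $t\ge0$,
\begin{equation}\label{eq:main2}
  \Pp\bigl(s_{\min}(M_n)\le t\beta^2\exp(-2\log^2n)\bigr)
  \le t+(1+e^{-pn/4})P_s .
\end{equation}
\end{mytheo}

\begin{myrem}\label{Comparison}
Since $pn\to\infty$, the bound \eqref{eq:main1} gives the asymptotic formula of
\cite[Theorem 1.1 in the first version]{Song}, uniformly in $b$. Suppose that
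$b=0$ or $|b|\ge\exp(-\frac12\log^2n)$, as is the case for any fixed $b$ and
large $n$. Then \eqref{eq:main1} and \eqref{eq:main2} give, for all $t\geq 0$,
\begin{equation}\label{eq:main3}
  \Pp\bigl(s_{\min}(M_n)\le t\exp(-3\log^2(2n))\bigr)
  \le t+(1+o_n(1))\,\Pp(M_n\text{ is singular}).
\end{equation}
This is the inequality reached at the end of the proof in \cite{Song}, and it
has the same form as \cite[Theorem 1.2]{LT}. The statement in \cite{Song} is
printed without the factor $1+o_n(1)$ and without a condition on $b$. Read
literally, it is false on both counts: Remark \ref{Examples} shows that the
factor cannot be removed, and that the scale must depend on $b$ as $b\to0$.
\end{myrem}

The only earlier proof of this theorem that we know is the one in \cite{Song}.
It adapts the machinery of \cite{LT} and refers to that paper for several
steps. Anti-concentration is measured there by a version of the U-degree, an
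average over set partitions of integrals of smoothed products. The remaining
vectors are split into many classes, most of which need their own nets. Three
devices let us do without this machinery.
\begin{itemize}
\item We measure the arithmetic structure of $x$ by the single function
$\frac1n\sum_je^{\ii\theta x_j}$, and only ask whether it is large at $\ell$
separated frequencies. A second moment computation shows that this is rare.
\item We normalize vectors by $\sum_j\log(1+x_j^2)=n$. Near this surface,
Lebesgue measure and the product Cauchy measure agree up to a factor $C^n$. One
volume estimate then replaces all nets of vectors, and no operator norm bound
is needed.
\item We use the equation $M_nx=0$ almost only through the fact that the sparse
part of $M_n$ maps $x$ to a constant vector. In the upper bound, the value of
$b$ matters in just one elementary lemma about two columns.
\end{itemize}

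Much of the strategy is inherited. The reduction to the distance from a row to
a hyperplane, and the dyadic decomposition by a structural threshold, are from
\cite{RV}. Estimating the size of a set of bad vectors by sampling their
coordinates is the inversion of randomness of \cite{Tik}; for a Fourier version
with continuous coordinates see \cite{HSW}. From \cite{LT} we take the
restriction to rows with many nonzero entries, the division of frequencies into
three ranges, and the argument for steep vectors, which goes back to
\cite{LLTTY}. Subtracting two rows to cancel $b$, and treating the two largest
coordinates separately, are ideas of \cite{Song}. Our volume estimate is a
continuous form of random rounding as used by Livshyts \cite{Liv}, and passing
to multiples of a frequency is a device of Hal\'asz \cite{Halasz}. No result
from these papers is used without proof.

\textbf{Organization of this paper.}
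Section \ref{Sketch} fixes notation and describes the argument. Section
\ref{Prelim} contains the Fourier and volume estimates. Section
\ref{Unstructured} shows that spread normal vectors are arithmetically
unstructured, and Section \ref{Structured} deals with vectors that are not
spread. Theorem \ref{Main} is deduced in Section \ref{Final}.

\section{Notation and Proof sketch}\label{Sketch}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\ii=\sqrt{-1}$. For $x\in\R^n$, the numbers
$x_1^*\ge\dots\ge x_n^*$ are the $|x_j|$ in nonincreasing order. Put
\[
  d:=pn,\qquad q:=\Pp(\eta'=\eta),\qquad \alpha:=10^{-5},
\]
so that $4\alpha<e^{-10}$. Let $a$ be the least distance between two distinct
points of $\{0,a_1,\dots,a_L\}$. Then $a\le|\xi|\le1$ and $L\le2/a$.

We abbreviate $M=M_n$ and write $M=A+b\mathbf 1\mathbf 1^{\top}$, where the
entries of $A$ are independent copies of $\delta\xi$. The rows of $A$ are
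$X_1,\dots,X_n$, and $X$ denotes a vector with the same law. The matrices $A'$
and $M'$ consist of the first $n-1$ rows of $A$ and $M$.

All constants depend only on $a$. We will fix a constant $K$ in Corollary
\ref{Choice of K} and then an integer $\ell$ in Proposition \ref{Large
threshold}. The constants $C_{\ref{Main}}$ and $n_{\ref{Main}}$ are chosen
last. We may therefore assume, without further comment, that $n$, $d/\log n$
and $n/d=1/p$ exceed any given function of $a$, $K$ and $\ell$.

\subsection{Proof sketch}
We have $P_s\ge e^{-2.1d}$, so events of probability $ne^{-2.7d}$ are
negligible. The main task is to show that a normal vector $v$ to $n-1$ rows is
almost orthogonal to the remaining row with probability at most about
$e^{-3d}$. Some restriction on that row is needed, because $X=0$ with
probability about $e^{-d}$. We require it to have at least $d/2$ nonzero
entries. All but $26$ rows do, outside a negligible event.

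The vector $v$ is studied from its largest coordinates downwards. The third
largest is at most polynomially smaller than the first, unless one of the
events counted by $P_s$, or a much rarer one, occurs (Lemma \ref{Two}). The
first $K/p$ coordinates do not decay too fast, by a union bound over sets of
columns (Lemma \ref{Steep}). One application of the volume estimate then shows
that a positive proportion of the coordinates are bounded below (Corollary
\ref{Choice of K} and Lemma \ref{Spread}). A second application shows that $v$
has few large Fourier coefficients up to frequency $e^{3d}$ (Proposition
\ref{Large threshold}). Esseen's inequality turns this into the required small
ball bound.

\section{Preliminaries}\label{Prelim}

\subsection{Elementary probability bounds}
Since $(1-p)^2\le q\le1-2p(1-p)$, we have
\begin{equation}\label{eq:sizes}
\begin{gathered}
  q^n\le(1-2p(1-p))^n\le e^{-1.9d},\\
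  P_s\ge e^{-2.1d}\ \text{ for all } b,\qquad
  P_s\ge e^{-1.05d}\ \text{ if } b=0 .
\end{gathered}
\end{equation}
Call a row of $A$ \emph{typical} if it has at least $d/2$ nonzero entries. By
Chernoff's inequality, $X$ is atypical with probability at most $e^{-d/8}$. Let
$\mathcal E_0$ be the event that $A$ has at most $2dn$ nonzero entries and at
most $26$ atypical rows. Chernoff's inequality and a union bound give
\begin{equation}\label{eq:E0}
  \Pp(\mathcal E_0^c)\le e^{-dn/3}+n^{27}e^{-27d/8}\le e^{-3d}.
\end{equation}

\subsection{Anti-concentration}
For $y\in\R^n$ and $w\ge0$ define
\[
  \mathcal L(y,w):=\sup_{\lambda\in\R}
  \Pp\bigl(X\text{ is typical and }|\langle X,y\rangle-\lambda|\le w\bigr).
\]
We study it through the functions
\begin{align*}
  \varphi_y(\theta)&:=\E e^{\ii\theta\langle X,y\rangle},&
  \psi_y(\theta)&:=\E\bigl[e^{\ii\theta\langle X,y\rangle}
                  \mathbf 1_{\{X\text{ typical}\}}\bigr],\\
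  F_y(\theta)&:=\frac1n\sum_{j=1}^ne^{\ii\theta y_j},&
  D_y(\theta)&:=1-\operatorname{Re}F_y(\theta).
\end{align*}
Note that $|\psi_y|\le|\varphi_y|+e^{-d/8}$. Esseen's inequality \cite{Esseen}
gives
\begin{equation}\label{eq:Esseen}
  \mathcal L(y,w)\le2w\int_{-1/w}^{1/w}|\psi_y|
  \quad\text{and}\quad
  \mathcal L(y,w)\le2w\int_{-1/w}^{1/w}|\varphi_y|
  \qquad(w>0).
\end{equation}
Indeed, $\mathbf 1_{\{|u|\le1\}}\le2\int_{-1}^1(1-|s|)e^{\ii su}\dd s$ for all
real $u$. Substitute $u=(\langle X,y\rangle-\lambda)/w$ and take expectations,
with or without the indicator that $X$ is typical.

Parts (i) and (ii) of the next lemma are the usual Fourier proof of the
Kolmogorov--Rogozin inequality. Part (iii), a standard use of Cauchy's
estimate, is where typical rows gain over arbitrary ones.

\begin{mylem}\label{Fourier}
Let $y\in\R^n\setminus\{0\}$, $\theta\in\R$ and $w>0$.
\begin{enumerate}
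\item[(i)] $|\varphi_y(\theta)|\le\E\exp(-\frac d2D_y(\theta\xi))$.
\item[(ii)] $\int_{-1/w}^{1/w}|\varphi_y|\le
\frac{12}{a}\bigl(p\sum_j\min(y_j^2,w^2)\bigr)^{-1/2}$.
\item[(iii)] If $|F_y(\theta a_s)|\le4\alpha$ for all $s\in[L]$, then
$|\psi_y(\theta)|\le2e^{-3.5d}$.
\end{enumerate}
\end{mylem}

\begin{proof}
Put $z_j:=\E e^{\ii\theta\xi y_j}$. Then $|z_j|\le1$ and
$\frac1n\sum_jz_j=\E F_y(\theta\xi)$.

(i) We have $\varphi_y(\theta)=\prod_j(1-p+pz_j)$ and
\[
  |1-p+pz_j|^2\le1-2p(1-p)(1-\operatorname{Re}z_j)
  \le e^{-p(1-\operatorname{Re}z_j)}.
\]
Hence $|\varphi_y(\theta)|\le\exp(-\frac d2\E D_y(\theta\xi))$, and Jensen's
inequality applies.

(ii) By (i) and a change of variables, the integral is at most
$a^{-1}\int_{-1/w}^{1/w}e^{-dD_y/2}$. For the indices with $y_j\ne0$ put
$m_j:=\min(y_j^2,w^2)$, $S:=\sum_jm_j$ and $\kappa_j:=pS/(2m_j)$. By convexity,
\[
  e^{-dD_y(\theta)/2}\le\sum_j\frac{m_j}{S}\,e^{-\kappa_j(1-\cos\theta y_j)} .
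\]
Since $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, the $j$th exponential has
integral at most $4/(|y_j|\sqrt{\kappa_j})$ over one period. The interval
$[-1/w,1/w]$ is covered by at most $|y_j|/w+1$ periods. So the integral over it
is at most $8/\sqrt{\kappa_jm_j}\le12/\sqrt{pS}$.

(iii) Let $e_m$ be the coefficient of $\zeta^m$ in $\prod_j(1+\zeta z_j)$.
Summing over the support of $X$ gives
$\psi_y(\theta)=\sum_{d/2\le m\le n}p^m(1-p)^{n-m}e_m$. Put $\gamma:=e^{-10}$,
so that $|\sum_jz_j|\le\gamma n$ and $p\le\gamma^2$. The inequality
$|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ shows that on the circle
$|\zeta|=p/\gamma$,
\[
  \prod_j|1+\zeta z_j|\le\exp\Bigl(d+\frac{pd}{2\gamma^2}\Bigr)\le e^{3d/2}.
\]
By Cauchy's estimate, $p^m|e_m|\le\gamma^me^{3d/2}$. Therefore
$|\psi_y(\theta)|\le2\gamma^{d/2}e^{3d/2}=2e^{-3.5d}$.
\end{proof}

\subsection{A volume estimate}
Put
\[
  \Phi(x):=\sum_{j=1}^n\log(1+x_j^2),\qquad
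  \Sigma:=\{x\in\R^n:\Phi(x)=n\}.
\]
Every nonzero vector has a positive multiple in $\Sigma$. Let $\mu$ be the law
of $n$ independent standard Cauchy variables; its density is
$\pi^{-n}e^{-\Phi}$. With $r:=(L+1)^2$, define the random set
\[
  \mathcal N:=\{x\in\Sigma:\text{the coordinates of }A'x
  \text{ take at most }r\text{ distinct values}\}.
\]
This set does not depend on $b$. It is related to normal vectors as follows. If
$M'v=0$, then $A'v$ is a constant vector. If $x$ arises from $v$ by setting two
coordinates to zero, then $(A'x)_i$ is determined by the two corresponding
entries of $X_i$. Hence $x\in\mathcal N$ as soon as $x\in\Sigma$.

\begin{mylem}\label{Volume}
There is a constant $C_{\ref{Volume}}\ge1$ with the following property. Let
$\mathcal X\subset\Sigma$ be deterministic, let $e^{-n}\le h\le1$, and put
$\mathcal Y:=\mathcal X+(-h,h)^n$. Then $\Phi\le3n$ on $\mathcal Y$. If
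$\mathcal L(y,h\sqrt d)\le\rho$ for all $y\in\mathcal Y$, then
\[
  \Pp\bigl(\mathcal E_0\cap\{\mathcal N\cap\mathcal X\ne\emptyset\}\bigr)
  \le(C_{\ref{Volume}}/h)^n\rho^{\,n-27}\mu(\mathcal Y).
\]
\end{mylem}

\begin{proof}
The first claim holds because $1+(u+g)^2\le3(1+u^2)$ when $|g|\le1$.

Let $\mathcal W$ be the set of vectors in $\R^{n-1}$ whose coordinates take at
most $r$ values, all in $h\mathbb Z\cap[-ne^{n/2},ne^{n/2}]$. This progression
has at most $e^{2n}$ points, so $|\mathcal W|\le(re^{2r})^n$. Consider the
random variable
\[
  Z:=\sum_{z\in\mathcal W}\ \sum_{\substack{I\subset[n-1]\\|I|=n-27}}
  \int_{\mathcal Y}\prod_{i\in I}\mathbf 1_{\{X_i\text{ typical}\}}
  \exp\Bigl(-\frac{|\langle X_i,y\rangle-z_i|}{h\sqrt d}\Bigr)\dd\mu(y).
\]
The factors of the product are independent. Cutting the line into intervals of
length $h\sqrt d$, we see that each has expectation at most
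$2\rho\sum_{k\ge0}e^{-k}\le4\rho$. Thus
\[
  \E Z\le(2re^{2r})^n(4\rho)^{n-27}\mu(\mathcal Y).
\]

Now suppose that $\mathcal E_0$ holds and $x\in\mathcal N\cap\mathcal X$. Since
$\|x\|_\infty\le e^{n/2}$, some $z\in\mathcal W$ satisfies
$\|A'x-z\|_\infty\le h$. For $g$ uniform on $(-h,h)^n$,
\[
  \E_g\|A'g\|_2^2=\frac{h^2}{3}\sum_{i<n}\sum_jA_{ij}^2\le h^2dn .
\]
So $\|A'g\|_1\le\sqrt n\,\|A'g\|_2\le2nh\sqrt d$ for at least half of the cube.
For these $g$, the point $y=x+g$ lies in $\mathcal Y$ and
$\|A'y-z\|_1\le3nh\sqrt d$. These points fill a set of volume at least $h^n$,
on which $\mu$ has density at least $(\pi e^3)^{-n}$. Taking for $I$ a set of
typical rows, we obtain $Z\ge(h/(\pi e^6))^n$. Markov's inequality finishes the
proof.
\end{proof}

\begin{mycoro}\label{Choice of K}
There is a constant $K\ge4$ such that
\[
  \Pp\Bigl(\mathcal E_0\cap\Bigl\{\exists x\in\mathcal N:
  \sum_j\min(x_j^2,d)\ge Kn\Bigr\}\Bigr)\le e^{-n}.
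\]
\end{mycoro}

\begin{proof}
Let $\mathcal X$ consist of the $x\in\Sigma$ with $\sum_j\min(x_j^2,d)\ge Kn$,
and let $h=1$. By the triangle inequality, each $y\in\mathcal Y$ has
$\sum_j\min(y_j^2,d)\ge(\sqrt K-1)^2n\ge Kn/4$. So \eqref{eq:Esseen} and Lemma
\ref{Fourier}(ii) give $\mathcal L(y,\sqrt d)\le48/(a\sqrt K)$. Apply Lemma
\ref{Volume} with $\mu(\mathcal Y)\le1$, and take $K$ large.
\end{proof}

From now on $K$ is fixed. Put $k_1:=\lceil n/(4K)\rceil$, and call $x$
\emph{spread} if $x_{k_1}^*\ge1/2$.

\section{Unstructured vectors}\label{Unstructured}

We show here that spread vectors in $\mathcal N$ have few large Fourier
coefficients, and that this gives a strong small ball bound. The integer
$\ell\ge3$ is a parameter until Proposition \ref{Large threshold}.

\subsection{Small ball probability via a Fourier threshold}

\begin{mydef}
For $y\in\R^n$ and $\gamma>0$, the \emph{threshold} $T_\gamma(y)$ is the least
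$T$ for which there are $\theta_1,\dots,\theta_\ell\in[0,T]$ with
\[
  \theta_{s+1}\ge\theta_s+1\quad(s<\ell)\qquad\text{and}\qquad
  |F_y(\theta_s)|\ge\gamma\quad(s\le\ell).
\]
If there is no such $T$, we put $T_\gamma(y)=\infty$.
\end{mydef}

Otherwise the least $T$ exists by compactness. Always
$T_\gamma(y)\ge\ell-1>1$.

\begin{mylem}\label{Small ball}
There is a constant $C_{\ref{Small ball}}\ge1$, independent of $\ell$, with the
following property. If $y_{k_1}^*\ge1/4$, $T_{4\alpha}(y)>T>0$ and
$w\ge\ell/T$, then
\[
  \mathcal L(y,w)\le C_{\ref{Small ball}}\bigl(w/\sqrt d+e^{-3.5d}\bigr).
\]
\end{mylem}

\begin{proof}
We draw two consequences from $T_{4\alpha}(y)>T$. First, the symmetric set
\[
  \Gamma:=\{\theta\in[-T,T]:|F_y(\theta)|\ge4\alpha\}
\]
has measure at most $2\ell$. Indeed, choosing points greedily from left to
right covers $\Gamma\cap[0,T]$ by fewer than $\ell$ unit intervals. Second,
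\begin{equation}\label{eq:gap}
  D_y(\theta)\ge\frac1{2\ell^2}\qquad\text{whenever }1\le|\theta|\le T/\ell .
\end{equation}
Otherwise the inequality $1-\cos ku\le k^2(1-\cos u)$ would give
$\operatorname{Re}F_y>1/2$ at the $\ell$ points
$|\theta|,2|\theta|,\dots,\ell|\theta|$, and so $T_{4\alpha}(y)\le T$.

We split the integral of $|\psi_y|$ over $|\theta|\le1/w$ into three parts,
keeping in mind that $1/w\le T/\ell$.

\emph{Frequencies with $|\theta|\le1/a$.} We have
$\sum_j\min(y_j^2,a^2)\ge a^2n/(64K)$. By Lemma \ref{Fourier}(ii) and
$|\psi_y|\le|\varphi_y|+e^{-d/8}$, these frequencies contribute at most
$C/\sqrt d$, where $C$ depends only on $a$ and $K$.

\emph{Frequencies with $|\theta|>1/a$ and $\theta a_s\in\Gamma$ for some $s$.}
They form a set of measure at most $2\ell L/a$. On it
$1\le|\theta\xi|\le T/\ell$. By \eqref{eq:gap} and Lemma \ref{Fourier}(i), they
contribute at most
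\[
  \frac{2\ell L}{a}\bigl(e^{-d/(4\ell^2)}+e^{-d/8}\bigr)\le\frac1{\sqrt d},
\]
because $d$ is large in terms of $\ell$.

\emph{All other frequencies.} By Lemma \ref{Fourier}(iii), they contribute at
most $4e^{-3.5d}/w$.

The lemma now follows from \eqref{eq:Esseen}.
\end{proof}

\subsection{Vectors with a small threshold are rare}

\begin{mylem}\label{Rare}
We have
\[
  \mu\bigl\{y:\Phi(y)\le3n,\ T_{2\alpha}(y)\le2e^{3d}\bigr\}
  \le(4\ell^{-\alpha/4})^n .
\]
\end{mylem}

\begin{proof}
Take $y$ in this set, with frequencies
$\theta_1,\dots,\theta_\ell\in[0,2e^{3d}]$ as in the definition of
$T_{2\alpha}(y)$. Round each $\theta_s$ down to a multiple of $n^{-2}$; the
gaps remain at least $1$. At most $3n/(2\log n)$ coordinates of $y$ exceed $n$
in modulus, so rounding changes $F_y(\theta_s)$ by at most
$1/n+3/\log n\le\alpha$. For the rounded frequencies we can therefore choose
$\omega_s\in\{\pm1,\pm\ii\}$ with
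$\operatorname{Re}(\omega_sF_y(\theta_s))\ge\alpha/2$. Averaging over $s$ gives
\begin{equation}\label{eq:f}
  \sum_{j=1}^n|f(y_j)|\ge\frac{\alpha n}2,\qquad\text{where }
  f(u):=\frac1\ell\sum_{s=1}^\ell\omega_se^{\ii\theta_su}.
\end{equation}
There are at most $(12n^2e^{3d})^\ell\le e^{n/4}$ possible functions $f$.

Fix one of them, and let $Y$ be a standard Cauchy variable. Since
$\E e^{\ii\theta Y}=e^{-|\theta|}$,
\[
  \E|f(Y)|^2\le\frac1{\ell^2}\sum_{s,s'}e^{-|s-s'|}\le\frac3\ell .
\]
As $|f|\le1$, convexity gives $\ell^{|f|/2}\le1+\sqrt\ell\,|f|$, whence
$\E\,\ell^{|f(Y)|/2}\le3$. By independence and Markov's inequality,
\eqref{eq:f} holds on a set of $\mu$-measure at most $3^n\ell^{-\alpha n/4}$.
Sum over $f$, and note that $3e^{1/4}<4$.
\end{proof}

\subsection{Spread normal vectors have a large threshold}

\begin{mypropo}\label{Large threshold}
Fix $\ell\ge 3$ so large that
$8C_{\ref{Volume}}C_{\ref{Small ball}}\,\ell^{-\alpha/4}\le e^{-3}$. Then
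\[
  \Pp\bigl(\mathcal E_0\cap\{\text{some spread }x\in\mathcal N
  \text{ has }T_{3\alpha}(x)\le e^{3d}\}\bigr)\le e^{-n}.
\]
\end{mypropo}

\begin{proof}
Let $T\in[1,e^{3d}]$ be a power of $2$. Put
\[
  \mathcal X:=\{x\in\Sigma:x\text{ is spread and }T<T_{3\alpha}(x)\le2T\},
  \qquad h:=\frac{\alpha}{2T}\ge e^{-3.5d}.
\]
If $\|y-x\|_\infty<h$, then $|F_y-F_x|\le\alpha$ on $[0,2T]$. So every $y$ in
$\mathcal Y=\mathcal X+(-h,h)^n$ satisfies
\[
  y_{k_1}^*\ge1/4,\qquad T_{4\alpha}(y)>T,\qquad T_{2\alpha}(y)\le2T .
\]
We have $h\sqrt d\ge\ell/T$, since $d$ is large. The first two properties and
Lemma \ref{Small ball} give $\mathcal L(y,h\sqrt d)\le2C_{\ref{Small ball}}h$.
The third property and Lemma \ref{Rare} give
$\mu(\mathcal Y)\le(4\ell^{-\alpha/4})^n$. By Lemma \ref{Volume},
\[
  \Pp\bigl(\mathcal E_0\cap\{\mathcal N\cap\mathcal X\ne\emptyset\}\bigr)
  \le h^{-27}\bigl(8C_{\ref{Volume}}C_{\ref{Small ball}}\,
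  \ell^{-\alpha/4}\bigr)^n\le e^{95d-3n}\le e^{-2n}.
\]
There are at most $5d$ values of $T$, and a union bound completes the proof.
\end{proof}

\section{Structured vectors}\label{Structured}

We turn to vectors dominated by a small number of coordinates. The first lemma
produces the main term $P_s$.

\subsection{The two largest coordinates}

\begin{mylem}\label{Two}
Outside an event of probability at most $(\frac12+e^{-d/2})P_s$,
\[
  \beta x_1^*\le n^2\bigl(x_3^*+\|Mx\|_\infty\bigr)
  \qquad\text{for all }x\in\R^n .
\]
\end{mylem}

\begin{proof}
The events excluded below are invariant under permutations of the columns. We
may therefore assume that $|x_1|=x_1^*$ and $|x_2|=x_2^*$. With
$\lambda:=b\sum_jx_j$ and $\varepsilon:=nx_3^*+\|Mx\|_\infty$, we have
\[
  |A_{i1}x_1+A_{i2}x_2+\lambda|\le\varepsilon\qquad\text{for all }i\in[n].
\]
It suffices to show that $\beta|x_1|\le4\varepsilon/a^2$.

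\emph{Case $b=0$.} We require that $A$ has no zero column, and that for any two
columns there is a row in which exactly one of them is nonzero. By
\eqref{eq:sizes}, this fails with probability at most
\[
  n(1-p)^n+n^2(1-2p(1-p))^n\le(\tfrac12+e^{-d/2})P_s .
\]
Here $\lambda=0$. A row in which exactly one of $A_{i1},A_{i2}$ is nonzero
gives $a|x_2|\le\varepsilon$. A row with $A_{i1}\ne0$ then gives
$a|x_1|\le\varepsilon+|x_2|\le2\varepsilon/a$.

\emph{Case $b\ne0$.} We require that any two columns of $A$ are different, and
that they both vanish in some row. This fails with probability at most
\[
  \binom n2q^n+n^2(2p)^n\le(\tfrac12+e^{-d/2})P_s .
\]
A row with $A_{i1}=A_{i2}=0$ gives $|\lambda|\le\varepsilon$. Hence
$|x_1+x_2|\le\varepsilon/|b|+nx_3^*\le2\varepsilon/\beta$. A row with
$A_{i1}\ne A_{i2}$ then gives
\[
  a|x_1|\le|(A_{i1}-A_{i2})x_1|
  \le|A_{i1}x_1+A_{i2}x_2|+|x_1+x_2|\le4\varepsilon/\beta.\qedhere
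\]
\end{proof}

\subsection{Steep vectors}

\begin{mylem}\label{Steep}
With probability at least $1-e^{-2.8d}$,
\begin{equation}\label{eq:steep}
  x_k^*\le n^2\bigl(x_{3k}^*+\|M'x\|_\infty\bigr)
  \qquad\text{for all }x\in\R^n\text{ and }3\le k\le4K/p .
\end{equation}
\end{mylem}

\begin{proof}
Let $I\subset J\subset[n]$ with $|I|=k$ and $|J|=3k$. We look for two rows of
$A'$. One should vanish on $J$. The other should have exactly one nonzero entry
in $J$, at a position in $I$. A given row has each of these properties with
probability at least $\tau_k:=\min(1,kp)(1-p)^{3k}$. We claim that
\[
  (n-1)\tau_k\ge2.8d+(3k+2)\log n .
\]
If $kp\le1/100$, the left side is at least $0.96kd$. This suffices because
$k\ge3$ and $d/\log n$ is large. If $1/100<kp\le4K$, the left side is at least
$e^{-24K}n/200$. The right side is then at most $(2.8p+16K\log n/d)\,n$, which
is smaller.

For each $k$ there are at most $n^{3k}$ pairs $(I,J)$. So both rows exist for
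all $k$, $I$ and $J$, except with probability
$\sum_k2n^{3k}e^{-(n-1)\tau_k}\le e^{-2.8d}$.

Given $x$, let $I$ and $J$ index its $k$ and $3k$ largest coordinates in
modulus. Subtracting the two corresponding rows of $M'$ cancels $b$, and gives
$2\|M'x\|_\infty\ge ax_k^*-2nx_{3k}^*$. This implies \eqref{eq:steep}.
\end{proof}

\subsection{Normal vectors are spread}
The next lemma is deterministic.

\begin{mylem}\label{Spread}
Assume \eqref{eq:steep}. Let $M'v=0$, and let $x$ arise from $v$ by setting two
coordinates of largest modulus to zero. If $x\in\Sigma$ and
$\sum_j\min(x_j^2,d)<Kn$, then $x$ is spread and $v_3^*\le\exp(1.9\log^2n)$.
\end{mylem}

\begin{proof}
Let $k_0$ be the least power of $3$ with $k_0\ge K/p+2$. Then $k_0\le4K/p$.
Fewer than $K/p$ coordinates of $x$ have modulus at least $\sqrt d$, so
$v_{k_0}^*<\sqrt d$. For $3\le j\le k_0$, iterate \eqref{eq:steep} starting
from the largest power of $3$ not exceeding $j$. This gives
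\[
  v_j^*\le n^{2+2\log_3(k_0/j)}\sqrt d\le n^{3+2\log_3(k_0/j)} .
\]
Since $2/\log3<1.9$, the bound on $v_3^*$ follows. Using
$\sum_{j\le k_0}\log(k_0/j)\le k_0$, we also get
\[
  \sum_{j=3}^{k_0}\log\bigl(1+(v_j^*)^2\bigr)
  \le\sum_{j\le k_0}\Bigl(7+4\log\frac{k_0}j\Bigr)\log n
  \le11k_0\log n\le\frac{44Kn\log n}{d}\le\frac n4 .
\]
The remaining coordinates of $x$ therefore satisfy
\[
  \sum_{j>k_0}\log\bigl(1+(v_j^*)^2\bigr)\ge\frac{3n}4
  \qquad\text{and}\qquad\sum_{j>k_0}(v_j^*)^2<Kn .
\]
Terms with $v_j^*<1/2$ contribute at most $n/4$ to the first sum. Let $N$ be
the number of other terms. From $\log(1+u^2)\le|u|$ and the Cauchy--Schwarz
inequality we get $n/2\le\sqrt{NKn}$. Thus $N\ge n/(4K)$, and $x$ is spread.
\end{proof}

\section{Proof of main results}\label{Final}

The two preceding sections combine into one statement about normal vectors.

\begin{mycoro}\label{Normal}
With probability at least $1-e^{-2.7d}$, the matrix $M'$ has the following
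property. If $M'v=0$ and $v_3^*>0$, then
\[
  \mathcal L(v,w)\le\exp(1.9\log^2n)\,\frac{w}{v_3^*}+e^{-3d}
  \qquad\text{for all }w\ge0 .
\]
\end{mycoro}

\begin{proof}
Assume that $\mathcal E_0$ and \eqref{eq:steep} hold, and that the events in
Corollary \ref{Choice of K} and Proposition \ref{Large threshold} do not occur.
This excludes probability at most $e^{-3d}+e^{-2.8d}+2e^{-n}\le e^{-2.7d}$.

Let $x$ arise from $v$ as in Lemma \ref{Spread}. Then $x\ne0$. The assertion is
invariant under rescaling $v$, so we may assume that $x\in\Sigma$, and hence
that $x\in\mathcal N$. By Corollary \ref{Choice of K} and Lemma \ref{Spread},
$x$ is spread and $v_3^*\le\exp(1.9\log^2n)$. By Proposition \ref{Large
threshold}, $T_{3\alpha}(x)>e^{3d}$.

It follows that $v$ is spread. Since $|F_v-F_x|\le4/n\le\alpha$, we also have
$T_{4\alpha}(v)>e^{3d}$. Lemma \ref{Small ball} now gives
\[
  \mathcal L(v,w)\le\mathcal L(v,w+\ell e^{-3d})
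  \le C_{\ref{Small ball}}\Bigl(\frac{w+\ell e^{-3d}}{\sqrt d}+e^{-3.5d}\Bigr)
  \le w+e^{-3d},
\]
and the bound on $v_3^*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
\emph{Upper bounds.} We may assume that $0\le t\le1$. Put
\[
  \varepsilon:=t\beta^2\exp(-2\log^2n),\qquad w:=n^7\varepsilon/\beta .
\]
Let $\mathcal E$ be the event that $\mathcal E_0$ holds, that the conclusion of
Lemma \ref{Two} holds for both $M$ and $M^\top$, and that the conclusion of
Lemma \ref{Steep} holds for $M^\top$. Then
\[
  \Pp(\mathcal E^c)\le(1+2e^{-d/2})P_s+2e^{-2.8d}.
\]
Let $R_i=X_i+b\mathbf 1$ be the rows of $M$. For each $i$, choose a unit vector
$v^{(i)}$ orthogonal to the rows $R_j$ with $j\ne i$, as a function of those
rows only.

Suppose that $\mathcal E$ holds and $s_{\min}(M)\le\varepsilon$. Take a unit
vector $u$ with $\|M^\top u\|_2\le\varepsilon$. Lemma \ref{Two}, followed by
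Lemma \ref{Steep} with $k=3$ and $k=9$, gives
\[
  \beta n^{-1/2}\le\beta u_1^*\le n^6(u_{27}^*+3\varepsilon).
\]
Hence $u_{27}^*\ge\beta n^{-7}$. At most $26$ rows are atypical, so there is an
$i$ for which $X_i$ is typical and $|u_i|\ge\beta n^{-7}$. From
$u_i\langle R_i,v^{(i)}\rangle=\langle M^\top u,v^{(i)}\rangle$ we get
\[
  \|Mv^{(i)}\|_\infty=|\langle R_i,v^{(i)}\rangle|\le w .
\]
Lemma \ref{Two} for $M$ then gives
$(v^{(i)})_3^*\ge\beta n^{-5/2}-w\ge\beta n^{-3}$. We have shown that one of
the events
\[
  \Omega_i:=\bigl\{(v^{(i)})_3^*\ge\beta n^{-3},\ X_i\text{ is typical},\
  |\langle R_i,v^{(i)}\rangle|\le w\bigr\}
\]
occurs.

Condition on the rows other than $R_i$. Then $v^{(i)}$ is fixed, and
$\langle R_i,v^{(i)}\rangle$ differs from $\langle X_i,v^{(i)}\rangle$ by a
constant. Corollary \ref{Normal}, applied to these $n-1$ rows, yields
\[
  \Pp(\Omega_i)\le e^{-2.7d}+tn^{10}\exp(-0.1\log^2n)+e^{-3d}
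  \le\frac tn+2e^{-2.7d}.
\]
Summing over $i$ and using $P_s\ge e^{-2.1d}$, we conclude that
\[
  \Pp(s_{\min}(M)\le\varepsilon)\le t+(1+2e^{-d/2})P_s+3ne^{-2.7d}
  \le t+(1+e^{-d/4})P_s .
\]
This is \eqref{eq:main2}. The case $t=0$ is the upper bound in
\eqref{eq:main1}.

\emph{Lower bound.} We exhibit $N\le n^2$ events that force singularity. They
have the same probability $\tau$, and any two of them intersect with
probability at most $\tau(1-p)^{n-2}$.

If $b=0$, take the $N=2n$ events that a given row or column vanishes. Here
$\tau=(1-p)^n$, and intersections have probability at most $(1-p)^{2n-1}$.

If $b\ne0$, take the $N=n(n-1)$ events that two given rows, or two given
columns, are equal. Here $\tau=q^n$ and $q\le1-p$. Two disjoint pairs of
columns give an intersection of probability $q^{2n}$. Two overlapping pairs
give $(\sum_z\Pp(\eta=z)^3)^n\le(q(1-p))^n$. The same holds for rows. A pair of
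columns and a pair of rows give at most $q^nq^{n-2}$, as one sees by comparing
the two rows only outside the two columns.

The difference $P_s-N\tau$ is at most $n^2q^n$ in the first case and at most
$2np^n$ in the second. By \eqref{eq:sizes}, it is at most $e^{-d/2}P_s$ in
both. Bonferroni's inequality gives
\[
  \Pp(M\text{ is singular})\ge N\tau\bigl(1-n^2(1-p)^{n-2}\bigr)
  \ge(1-e^{-d/4})P_s .\qedhere
\]
\end{proof}

\begin{myrem}\label{Examples}
We justify the two claims made at the end of Remark \ref{Comparison}.

(a) \emph{The factor $1+o_n(1)$ in \eqref{eq:main3} cannot be removed, even for
$b=0$.} Choose an irrational $\gamma\in(0,1)$ such that
$|\gamma-k/m|\le e^{-m^4}$ for infinitely many fractions with $0<k<m$. Let
$\xi$ be uniform on $\{1,-\gamma\}$, let $p$ be any small constant, and let
$n=2m+1$. Let $z\in\R^{2m}$ have $k$ coordinates equal to $1$, $m$ coordinates
equal to $-\gamma$, and the rest zero. With probability at least $(p/2)^{n^2}$,
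\[
  M=\begin{pmatrix}0&z^\top\\ \mathbf 1&I_{2m}\end{pmatrix}.
\]
This matrix has determinant $m\gamma-k\ne0$, and it maps $(-1,1,\dots,1)$ to
$(k-m\gamma,0,\dots,0)$. So $0<s_{\min}(M)\le me^{-m^4}$. For $t=e^{-m^3}$ and
large $m$, the left side of \eqref{eq:main3} is therefore at least
$\Pp(M\text{ is singular})+(p/2)^{n^2}$. This exceeds
$\Pp(M\text{ is singular})+t$.

(b) \emph{The inequality \eqref{eq:main3} cannot hold uniformly in $b\ne0$.}
With probability $(1-p)^n$ the first column of $A$ vanishes, and then
$s_{\min}(M)\le|b|\sqrt n$. Take $t=(1-p)^n/2$, and take $|b|>0$ small enough
in terms of $n$ and $p$. The left side of \eqref{eq:main3} is then at least
$2t$, while the right side is $(1+o_n(1))t$ by \eqref{eq:main1}.
\end{myrem}

\end{document}
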